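# Error Exponents of the Nonlinear Schrödinger Channel and Other Conservative Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A flow that preserves energy and volume cannot raise the capacity of a link with distributed white Gaussian noise. We show that it can raise the error exponent, and we find the largest possible gain. Shannon's cone-packing bound holds for all such finite-dimensional links, at every blocklength. Hamiltonian flows designed together with the code attain the sphere-packing exponent at every positive rate below capacity. As the rate tends to zero, this is twice the best exponent of the linear channel. The discretized nonlinear Schrödinger (NLS) channel itself has a strictly larger exponent than the linear channel when it has a fixed number $n\ge3$ of modes, a long period, weak nonlinearity, high SNR and low rate.

## I. Introduction

Yousefi, Kramer and Kschischang [1] proved that the discretized stochastic NLS channel has capacity at most $\log(1+\mathrm{SNR})$ per complex dimension; see also [2]. Their argument needs only that the noiseless flow preserves energy and volume. We call channels with these two properties *conservative*.

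Capacity does not say how fast the error probability decays. We therefore ask: *can a conservative nonlinearity make a link more reliable than the linear channel with its best code?* The reliability function of the linear channel satisfies [3]
$$E_{\rm lin}(R)\le\min\{E_{\rm sp}(R),\ \mathrm{SNR}/2\},\qquad R>0,\tag{1}$$
where the sphere-packing exponent $E_{\rm sp}(R)$ tends to $\mathrm{SNR}$ as $R\to0$.

Let $P_e^\star(n,R)$ be the infimum of the error probability over all conservative channels on $\mathbb C^n$ and all codes of rate $R$, at a given SNR. We prove that
$$-\log P_e^\star(n,R)=nE_{\rm sp}(R)+O(\log n),\qquad 0<R<\log(1+\mathrm{SNR}).\tag{2}$$
The converse (Theorem 2) is non-asymptotic, and it strengthens the bound of [1] to a strong converse. The channels that attain (2) (Theorem 5) are Hamiltonian, but they depend on the code and are not models of existing fiber. For the NLS channel we prove a small gain,
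$$E_{\rm NLS}(R)\ge(1+\kappa)\,\mathrm{SNR}/2,\qquad\kappa>0,\tag{3}$$
for a fixed number $n\geq3$ of modes, a long period, weak nonlinearity, high SNR and low rate (Theorem 8). By (1), no codes on the linear channel achieve this exponent.

Earlier gains from nonlinearity concern capacity and lie outside the conservative class. They use in-line regenerators [4], or spectral expansion ahead of a noisy receiver [5]. Low-rate exponents are also known to improve with feedback [6] and with non-signaling assistance [7]; neither is available here.

The closest precedent for our converse is due to Hess-Childs, Raquépas and Rowan [8]. They show that a divergence-free drift cannot make a diffusion more concentrated than the heat kernel. We follow their splitting argument, but rearrange on each energy shell separately, which produces Shannon's cones in place of balls. The construction for (2) uses an approximation lemma of Katok [9]. The proof of (3) uses a variant of the adversarial distance that Rafie Borujeny and Kschischang [10] introduced for nondispersive fiber.

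Logarithms are natural, and rates and exponents are per complex dimension. We write $j=\sqrt{-1}$ and $\langle q,q'\rangle=\Re\sum_kq_kq_k'^*$. Derivatives and transposes refer to $\mathbb C^n$ as a real space.

## II. Channel Model and the Linear Benchmark

Normalize distance to $z\in[0,1]$. Let $B$ be a circularly symmetric Brownian motion in $\mathbb C^n$ with independent components and $\mathsf E|B_k(z)|^2=\nu z$. A conservative channel has one of two forms.

* *Continuous:* $Q(0)\mapsto Q(1)$, where $F$ is smooth and
$$\mathrm dQ=F_z(Q)\,\mathrm dz+\mathrm dB,\qquad\operatorname{div}F_z=0,\qquad\langle q,F_z(q)\rangle=0.\tag{4}$$
* *Cascade:* $Q_0\mapsto Q_K$, where $Q_k=T_k(Q_{k-1})+W_k$. The Borel maps $T_k$ preserve the norm and Lebesgue measure, and the $W_k$ are the increments of $B$ over a partition of $[0,1]$.

In both forms, the norm of the state has the same law as in the linear channel. In particular, solutions of (4) do not explode. If a smooth real function $H(z,q)$ is invariant under $q\mapsto e^{j\theta}q$, then $F=-j\,\partial H/\partial q^*$ satisfies (4). We call such a channel *Hamiltonian*.

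The NLS channel of [1, Eq. (4)], with $n$ modes, length $\ell$ and period $2\pi/\omega_0$, is Hamiltonian. It has $F_z=2\ell f_z$, where
$$f_z(q)_k=-j\sum_{a+b-c=k}e^{j\omega(a^2+b^2-c^2-k^2)z/2}q_aq_bq_c^*,\qquad\omega=2\omega_0^2\ell,\tag{5}$$
and all indices lie in $\{1,\dots,n\}$.

A code has $M\ge2$ equiprobable words, each with $\|x_i\|^2\le\mathcal P_0$. Its average error probability is $P_e$, and $\mathrm{SNR}=\mathcal P_0/(n\nu)$. Taking $N$ independent uses of a conservative channel gives a conservative channel on $\mathbb C^{Nn}$, with energy limit $N\mathcal P_0$. The reliability function of the channel is $\limsup_N-(Nn)^{-1}\log P_e$ for the best codes with $M\ge e^{NnR}$.

For $\|x\|^2=\mathcal P_0$, consider the circular cone in $\mathbb C^n$ with axis $x$ that covers a fraction $1/M$ of the solid angle. Let $P_{\rm sp}(n,M)$ be the probability that $x+B(1)$ falls outside it. Shannon's estimates [3] give, for $0<R<\log(1+\mathrm{SNR})$ and locally uniformly in $(R,\mathrm{SNR})$,
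$$-\log P_{\rm sp}(n,\lceil e^{nR}\rceil)=nE_{\rm sp}(R)+O(\log n),\tag{6}$$
$$E_{\rm sp}(R)=\max_{0\le\lambda<1}\Big\{\frac{\lambda\,\mathrm{SNR}}{e^R-1+\lambda}+\log(1-\lambda)\Big\}<\mathrm{SNR}.\tag{7}$$
Carrying out the maximization gives the usual closed form [11, Sec. 7.4]. For $R>\log(1+\mathrm{SNR})$, $P_{\rm sp}$ tends to one.

## III. Lower Bound on the Error Probability

### A. Comparison on Energy Shells

A *threshold* is an integrable function $t\ge0$ on $\mathbb C^n$ that depends only on $\|q\|$. For a probability measure $\pi$, put
$$\Delta_t(\pi)=\sup_{A\text{ Borel}}\Big\{\pi(A)-\int_At\Big\}.$$
If $\pi$ has density $p$, this equals $\int(p-t)_+$. Fix $x\ne0$, and let $g_z$ be the density of $x+B(z)$. Then $\Delta_t(g_z)$ depends on $x$ only through $\|x\|$.

For $f\ge0$, let $f^\sharp$ be its cap symmetrization. On each sphere $\|q\|=r$, it is equimeasurable with $f$ and is a nonincreasing function of the angle to $x$. Sets are symmetrized through their indicators.

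The Baernstein–Taylor inequality [12] states that, for $f,h\ge0$ on a sphere and bounded nondecreasing $k\geq0$, the integral $\iint f(u)h(v)k(\langle u,v\rangle)$ does not decrease when $f,h$ are replaced by $f^\sharp,h^\sharp$. Let $G$ be a centered isotropic Gaussian density. For fixed $\|u\|$ and $\|v\|$, $G(u-v)$ increases with $\langle u,v\rangle$. Integrating over both radii therefore gives
$$\int f\,(G*h)\le\int f^\sharp\,(G*h^\sharp).\tag{8}$$

**Lemma 1 (Gaussian Domination).** *Let $\pi_x$ be the output law of a conservative channel with input $x\neq0$. Then $\Delta_t(\pi_x)\le\Delta_t(g_1)$ for every threshold $t$.*

*Proof.* Consider a cascade first. After one stage, the state is Gaussian with a mean of norm $\|x\|$, so the comparison with the corresponding $g_z$ is an equality. A map $T_k$ does not increase $\Delta_t$, because $\int_{T_k^{-1}A}t=\int_At$. It also preserves absolute continuity. It remains to show that the property
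$$\Delta_t(p)\le\Delta_t(g_z)\quad\text{for all thresholds }t\tag{9}$$
survives convolution of both densities with $G$.

Let $C=C^\sharp$. On each sphere, let $t_C$ be the value of $g_z$ on the rim of the cap cut out by $C$. Use the maximum of $g_z$ for an empty cap and the minimum for a full one. Then $t_C$ is a threshold, $g_z\ge t_C$ on $C$, and $g_z\le t_C$ off $C$. By (9),
$$\int_Cp^\sharp\le\Delta_{t_C}(p)+\int_Ct_C\le\Delta_{t_C}(g_z)+\int_Ct_C=\int_Cg_z.\tag{10}$$
Integrating over level sets gives $\int p^\sharp h\le\int g_zh$ whenever $h=h^\sharp$.

The function $h=G*1_{A^\sharp}$ satisfies $h=h^\sharp$. To see this, take distinct $u,v$ with $\|u\|=\|v\|$ and $\langle u,x\rangle\ge\langle v,x\rangle$. Let $\sigma$ be the reflection exchanging them. Then
$$h(u)-h(v)=\int_{\langle w,u-v\rangle>0}\big(G(u-w)-G(v-w)\big)\big(1_{A^\sharp}(w)-1_{A^\sharp}(\sigma w)\big)\,\mathrm dw,$$
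and both factors are nonnegative.

Now fix $t$ and put $A=\{G*p>t\}$. By (8) and (10),
$$\begin{aligned}\Delta_t(G*p)&=\int p\,(G*1_A)-\int_At\le\int p^\sharp(G*1_{A^\sharp})-\int_{A^\sharp}t\\&\le\int g_z\,(G*1_{A^\sharp})-\int_{A^\sharp}t\le\Delta_t(G*g_z).\end{aligned}$$
This proves the lemma for cascades.

For (4), let $T_k$ be the noiseless flow over $[(k-1)/K,k/K]$. The drift is locally Lipschitz and the solution does not explode. By Gronwall's inequality, the cascade output converges almost surely to $Q(1)$ as $K\to\infty$. Hence $\pi_x(A)\le\Delta_t(g_1)+\int_At$ for open $A$. Outer regularity of $t\,\mathrm dq$ extends this to Borel sets. ∎

### B. Cone Packing

**Theorem 2.** *On any conservative channel, a code with $M$ words of energy exactly $\mathcal P_0$ has $P_e\ge P_{\rm sp}(n,M)$. If the energies are at most $\mathcal P_0$, then $P_e\ge P_{\rm sp}(n+1,M)$, with the same $\mathcal P_0$ and $\nu$.*

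*Proof.* Let $C$ be the cone that defines $P_{\rm sp}$, and let $t=t_C$ be built from $g_1$ as above. Since $t$ is radial, $\int_Ct=\frac1M\int t$. If $D_1,\dots,D_M$ are the decoding regions, Lemma 1 gives
$$1-P_e=\frac1M\sum_i\pi_{x_i}(D_i)\le\Delta_t(g_1)+\frac1M\int t=\int_Cg_1.$$
For unequal energies, append one linear mode, use it to bring every word to energy $\mathcal P_0$, and ignore it at the receiver. ∎

In particular, $P_e\to1$ at rates above $\log(1+\mathrm{SNR})$, and $E_{\rm NLS}\le E_{\rm sp}$. Above the critical rate $E_{\rm lin}=E_{\rm sp}$ [3], so a gain in exponent is possible only below that rate.

## IV. Hamiltonian Channels That Attain the Bound

At low rates, the dominant error in the linear channel is a slow drift toward one competing codeword. The states close to a competitor occupy very little volume. A conservative map can therefore remove them repeatedly, making room by pushing the other states slightly away from the transmitted word. The dominant error is then an exit from the cone.

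### A. The Code and the In-line Map

Fix $\mathrm{SNR}$ and $0<R<\log(1+\mathrm{SNR})$. Scale so that $\nu=1$, and let $n$ be large. Let $X$ be the space of complex lines in $\mathbb C^n$, with its unitarily invariant probability measure $\mu$ and the metric
$$d(q,q')=\Big(1-\frac{|\sum_kq_kq_k'^*|^2}{\|q\|^2\|q'\|^2}\Big)^{1/2}.$$
A nonzero vector stands for its line where needed. A ball of radius $s\le1$ has measure $s^{2n-2}$, and $d(q,q+w)\le\|w\|/\|q\|$. Set
$$M=\lceil e^{nR}\rceil,\quad K=n^4,\quad\eta=n^{-6},\quad r_1=\Big(\frac{\eta^2}{8M}\Big)^{1/(2n-2)},\quad r=r_1-\frac1n.$$
Then $r^2=e^{-R}+O(\log n/n)$. For points $c_i\in X$ and integers $l\geq0$, define
$$A_{il}=\{q:l\eta\le d(q,c_i)<(l+1)\eta\},\qquad Z_i=\{q:d(q,c_h)>r_1\text{ for all }h\ne i\}.$$

**Lemma 3 (Room in the Next Shell).** *There are $c_1,\dots,c_M$ such that $c_i\in Z_i$ and $\mu(A_{i,l+1}\cap Z_i)\ge\mu(A_{il})$ for all $i$ and all $0\le l<r/\eta$.*

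*Proof.* Draw $2M$ independent points from $\mu$. Given $c_i$, any fixed point lies outside $Z_i$ with probability at most $2Mr_1^{2n-2}=\eta^2/4$. By Markov's inequality, the probability that more than a fraction $\eta/2$ of a given shell lies outside $Z_i$ is at most $\eta/2$.

Call $i$ bad if this happens for some $A_{i,l+1}$ with $l<r/\eta$, or if $c_i\notin Z_i$. These are at most $1/\eta$ events, so $i$ is bad with probability at most $1/2$. Some draw therefore has $M$ good indices. Deleting the other points only enlarges the sets $Z_i$.

The radial density is proportional to $s^{2n-3}$ on $[0,1]$, so $\mu(A_{i,l+1})\ge(1+\eta)\mu(A_{il})$. Finally, $(1+\eta)(1-\eta/2)\ge1$. ∎

For $0\le l<r/\eta$, put
$$S_{il}=\{q\in A_{il}:d(q,c_i)<r\le d(q,c_h)\text{ for all }h\ne i\},\qquad S'_{il}=A_{i,l+1}\cap Z_i.$$
The sets $S_{il}$ are pairwise disjoint. So are the $S'_{il}$, because $r+2\eta<r_1$. By Lemma 3, $\mu(S_{il})\le\mu(S'_{il})$.

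Lemma 9 in the Appendix now supplies a norm-preserving Hamiltonian map $\Psi$ and a set $\mathcal N\subset X$ such that
$$\|q\|\ge1,\quad q\in S_{il}\setminus\mathcal N\quad\Longrightarrow\quad\Psi(q)\in S'_{il}.\tag{11}$$
The measure $\mu(\mathcal N)$ can be made as small as we wish.

Choose a word $x_i$ of energy $n\,\mathrm{SNR}$ on each line $c_i$. The link is the cascade
$$Q_0=x_i,\qquad Y_k=Q_{k-1}+W_k,\qquad Q_k=\Psi(Y_k),$$
where $W_k$ has variance $1/K$ per mode. Its output is $Y_K$, and the decoder chooses the nearest $c_h$.

### B. Error Analysis

**Lemma 4 (Error Probability of the Cascade).** *Given $x_i$, with probability at least $1-e^{-nE_{\rm sp}(R)+O(\log n)}$ we have $d(Y_K,c_i)<r<d(Y_K,c_h)$ for all $h\ne i$.*

*Proof.* Say that step $k$ *fails* if one of the following occurs:

* (a) $\|W_k\|>1/n$, or $\|Y_k\|\notin[1,n]$, or $Y_k\in\mathcal N$;
* (b) $d(Y_k,c_i)\ge r$.

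Suppose that $Q_{k-1}\in Z_i$ and $\|Q_{k-1}\|\ge1$, as is true for $k=1$. If step $k$ does not fail, then $d(Y_k,Q_{k-1})\le1/n$, so $d(Y_k,c_h)>r$ for $h\ne i$. Thus $Y_k$ lies in some $S_{il}$, and (11) gives
$$Q_k\in Z_i,\qquad\|Q_k\|\geq1,\qquad d(Q_k,c_i)\le d(Y_k,c_i)+2\eta.\tag{12}$$
By induction, it suffices to bound the probability that some step fails.

*Failures of type (a).* The norm $\|Y_k\|$ has the law of $\|x_i+B(k/K)\|$. Gaussian tail bounds give
$$\begin{aligned}\Pr(\|W_k\|>1/n)&\le2^ne^{-n^2/2},\\\Pr(\|Y_k\|>n)&\le2^ne^{-(n-\sqrt{n\,\mathrm{SNR}})^2/2},\\\Pr(\|Y_k\|<1)&\le e^{-(\sqrt{n\,\mathrm{SNR}}-1)^2}.\end{aligned}$$
The density of $Y_k$ is at most $(K/\pi)^n$, whatever $\Psi$ is. We can therefore choose $\mu(\mathcal N)$ so small that $\Pr(Y_k\in\mathcal N,\|Y_k\|\le n)\le e^{-n^2}$. The total over all steps is at most $e^{-n\,\mathrm{SNR}+O(\sqrt n)}$, which is negligible by (7).

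*Failures of type (b).* Let $V(q)=d(q,c_i)^2\|q\|^2$ and $U(q)=\|q\|^2-V(q)$ be the energies across and along $c_i$. Event (b) says that $V\ge bU$ at $Y_k$, where $b=r^2/(1-r^2)$. Let $\lambda$ attain (7). For $0\le\tau\le1$, define
$$\begin{aligned}\varphi_\tau(q)&=\mathsf E\exp\big(\lambda(V-bU)(q+B(\tau))\big)\\&=\frac{(1-\lambda\tau)^{-(n-1)}}{1+\lambda b\tau}\exp\Big(\frac{\lambda V(q)}{1-\lambda\tau}-\frac{\lambda bU(q)}{1+\lambda b\tau}\Big).\end{aligned}$$
On $\{V\ge bU\}$ we have $\varphi_\tau\ge1/(1+b)$. With $\tau_k=1-k/K$,
$$\mathsf E[\varphi_{\tau_k}(Y_k)\mid W_1,\dots,W_{k-1}]=\varphi_{\tau_{k-1}}(Q_{k-1}).$$

Before the first failure, (12) shows that each application of $\Psi$ moves at most $4\eta n^2=4/K$ of energy from $U$ to $V$. It thus multiplies $\varphi_{\tau_k}$ by at most $e^{C/K}$, where $C=4\lambda/(1-\lambda)+4b=O(1)$. Hence $e^{-Ck/K}\varphi_{\tau_k}(Y_k)$, started from $Y_0=x_i$ and stopped at the first failure, is a supermartingale.

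The probability that the first failure is of type (b) is therefore at most
$$(1+b)e^C\varphi_1(x_i)\le(1+b)e^C\exp\Big(-n\Big[\frac{\lambda b\,\mathrm{SNR}}{1+\lambda b}+\log(1-\lambda)\Big]\Big).$$
Since $1/b=e^R-1+O(\log n/n)$, the bracket equals $E_{\rm sp}(R)+O(\log n/n)$. ∎

**Theorem 5.** *Fix $\mathrm{SNR}>0$ and $0<R<\log(1+\mathrm{SNR})$. For every large $n$, there are a code with $\lceil e^{nR}\rceil$ words and a Hamiltonian channel (4) on $\mathbb C^n$, depending on the code, with $P_e\le e^{-nE_{\rm sp}(R)+O(\log n)}$.*

*Proof.* On each interval $[k/K,k/K+\zeta]$ with $1\le k<K$, run the Hamiltonian that generates $\Psi$ at speed $1/\zeta$. Set $H=0$ elsewhere. As $\zeta\to0$ with $n$ fixed, the oscillation of $B$ on these intervals vanishes. By Gronwall's inequality in the rescaled distance, the output of (4) converges almost surely to $Y_K$.

The event in Lemma 4 is an open condition on $Y_K$. For small $\zeta$, the error probability of every word is therefore at most twice the bound in that lemma. ∎

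Theorems 2 and 5, together with (6), prove (2).

## V. A Gain in the NLS Channel

Let $n\ge3$. Dividing the field by $\sqrt{\mathcal P_1}$ gives the NLS channel the drift $\gamma f_z$, with $\gamma=2\ell\mathcal P_1$, and the noise level $\nu_1=\nu/\mathcal P_1$. We choose $\mathcal P_1$ later.

### A. The Cost of Confusing Two Inputs

Let $I_x(q_1)$ be the least value of $\int_0^1\|u\|^2$ over controls $u$ that steer $\dot q=\gamma f_z(q)+u$ from $x$ to $q_1$. Define
$$D(x,x')=\tfrac12\inf_{q_1}\big(I_x(q_1)+I_{x'}(q_1)\big).$$
Since $f_z$ is odd, $D(-x,-x')=D(x,x')$.

For $\gamma=0$ we have $D=\|x-x'\|^2/4$. Its average over two independent symbols from any constellation is at most half the mean energy. This is the source of $\mathrm{SNR}/2$ in (1). We exceed that average using a carrier with two weak sidebands:
$$x_\pm=x_0\pm\epsilon v,\qquad x_0=(0,1,0,\dots,0),\qquad v=\frac c{\sqrt2}(1,0,1,0,\dots,0),\qquad c=e^{-7j\omega/24}.$$

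**Lemma 6 (Excess Distance).** *Fix $n\ge3$ and $\omega$. For small $\gamma,\epsilon>0$, we have $D(x_\pm,-x_\pm)=1+\epsilon^2$ and*
$$D(x_+,x_-)+D(x_+,-x_-)=1+\epsilon^2+\Gamma\gamma^2\epsilon^2+O(\gamma^3\epsilon^2+\epsilon^4),$$
*where $\Gamma\ge\omega^2(93-4\omega^2)/22680$.*

*Proof.* Write $y=1-z$.

*Step 1: the variational problem.* Multiplying both controlled paths by $\exp(j\gamma\int_0^z\rho)$ changes neither their cost nor whether they meet. We may thus replace $f_z$ by $\tilde f_z(q)=f_z(q)+j\rho(z)q$. We shall use $\rho=1$ and $\rho=y^2$.

Write the two paths as $\alpha\pm\beta$. Then $D(x,x')$ is the infimum of
$$J=\int_0^1\|\dot\alpha-\gamma f^+\|^2+\|\dot\beta-\gamma f^-\|^2,\qquad f^\pm=\tfrac12\big(\tilde f_z(\alpha+\beta)\pm\tilde f_z(\alpha-\beta)\big),$$
subject to $\alpha(0)=(x+x')/2$, $\beta(0)=(x-x')/2$ and $\beta(1)=0$. The functional $J$ is a polynomial on the Sobolev space $H^1$. It is even in $\alpha$ and in $\beta$ separately.

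Energy preservation gives $|\partial_z\|q\||\le\|u\|$. Steering $x$ to $0$ therefore costs at least $\|x\|^2$, and a radial control attains this cost. For $\|x\|,\|x'\|\le2$ and $|\gamma|\le1$, it follows that $\{J\le4\}$ is nonempty and lies in a fixed ball of $H^1$.

On that ball, the Hessian of $J$ differs by $O(\gamma)$ from its coercive value at $\gamma=0$. For small $\gamma$, the minimizer thus exists and is unique. By the implicit function theorem, it is smooth in $(\gamma,x,x')$.

If $x'=-x$, uniqueness and evenness force $\alpha=0$. Both paths then end at $0$, so $D(x,-x)=\|x\|^2$. This proves the first claim.

*Step 2: expansion in $\epsilon$.* Note that $f_z(x_0)=-jx_0$. Let $L_z$ be the derivative of $q\mapsto f_z(q)+jq$ at $x_0$. Both remaining distances are smooth in $(\gamma,\epsilon)$ and even in $\epsilon$. In each, the coefficient of $\epsilon^2$ is the minimum of the quadratic part of $J$ about the minimizer at $\epsilon=0$. By evenness, this quadratic part does not couple the variations of $\alpha$ and $\beta$. The variation that starts at zero is then optimally zero.

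For $D(x_+,x_-)$, take $\rho=1$. At $\epsilon=0$ the minimizer is $\alpha=x_0$, $\beta=0$. Putting $\beta=\epsilon h$ gives $D(x_+,x_-)=\epsilon^2G_1+O(\epsilon^4)$, where
$$G_1=\min_{h(0)=v,\ h(1)=0}\int\|\dot h-\gamma Lh\|^2.$$

For $D(x_+,-x_-)$, take $\rho=y^2$, so that $\tilde f_z(yx_0)=0$. At $\epsilon=0$ the minimizer is $\alpha=0$, $\beta=yx_0$. Putting $\alpha=\epsilon h$ gives $f^+=\epsilon y^2Lh+O(\epsilon^3)$ and $f^-=\epsilon^2m$, with $m$ quadratic in $h$. The $\epsilon^2$ term of the identity $\langle q,\tilde f_z(q)\rangle=0$ at $q=yx_0+\epsilon h$ yields $\langle x_0,m\rangle=-y\langle h,Lh\rangle$. Hence $D(x_+,-x_-)=1+\epsilon^2G_2+O(\epsilon^4)$, where
$$G_2=\min_{h(0)=v}\int\|\dot h-\gamma y^2Lh\|^2-2\gamma y\langle h,Lh\rangle.$$

*Step 3: expansion in $\gamma$.* Put $a(z)=L_zv$ and $g(z)=(L_z+L_z^T)v$. Substitute $h=yv+\gamma\xi$ in $G_1$ and $h=v+\gamma\xi$ in $G_2$. This gives
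$$\begin{aligned}G_1&=1+2\gamma\int y\langle v,a\rangle+\gamma^2\Gamma_1+O(\gamma^3),\\G_2&=-2\gamma\int y\langle v,a\rangle+\gamma^2\Gamma_2+O(\gamma^3),\end{aligned}$$
where
$$\Gamma_1=\min_{\xi(0)=\xi(1)=0}\int\|\dot\xi-ya\|^2+2\langle g-a,\xi\rangle,\qquad\Gamma_2=\min_{\xi(0)=0}\int\|\dot\xi-y^2a\|^2-2y\langle g,\xi\rangle.$$
The first-order terms cancel in $G_1+G_2$.

In $\Gamma_1$, write $\xi=y\Phi+\psi$ with $\Phi(z)=\int_0^za$. Integration by parts reduces the functional to $\int\|\dot\psi\|^2+2\langle g,y\Phi+\psi\rangle$. In $\Gamma_2$, write $\xi=\int_0^z(1-s)^2a(s)\,\mathrm ds+\psi$. For $s<z$, the Green's functions of the two problems for $\psi$ are $s(1-z)$ and $s$. With double integrals taken over $0<s<z<1$, we obtain
$$\begin{aligned}\Gamma_1&=2\iint(1-z)\,\langle g(z),\,a(s)-s\,g(s)\rangle,\\\Gamma_2&=-2\iint(1-z)\,\langle g(z),\,(1-s)^2a(s)+s(1-s)g(s)\rangle.\end{aligned}$$
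Their sum is
$$\Gamma=-2\iint w\,\langle g(z),L_s^Tv\rangle,\qquad w=(1-z)s(2-s)\ge0.\tag{13}$$

*Step 4: the sign.* By (5), $L_z$ couples modes 1 and 3 only to each other. Identify $v$ with its coefficient $c$. Then
$$L_zc=-jc-je^{-j\omega z}c^*,\qquad L_z^Tc=jc-je^{-j\omega z}c^*,\qquad g(z)=-2je^{-j\omega z}c^*.$$
Substitution in (13) gives
$$\Gamma=4\iint w\,\big[\cos\omega(z-\tfrac7{12})-\cos\omega(z-s)\big].$$
Direct integration gives
$$\iint w\,(z-\tfrac7{12})^2=\frac{41}{15120},\qquad\iint w\,(z-s)^2=\frac1{210},\qquad\iint w\,(z-s)^4=\frac1{945}.$$
The bound on $\Gamma$ follows from $1-\theta^2/2\le\cos\theta\le1-\theta^2/2+\theta^4/24$. ∎

### B. From Distance to Codes

Let $\mathcal X=\{\pm x_+,\pm x_-\}$. By symmetry, all rows of the matrix $(D(x,x'))_{x,x'\in\mathcal X}$ have the same mean $\bar D$ in the range of Lemma 6.

**Lemma 7 (Low-rate Codes).** *For each $\delta>0$ there are $R_0,\nu_0>0$ such that, for $0<R\le R_0$ and $\nu_1\le\nu_0$, codes over $\mathcal X$ achieve an exponent of at least $(\bar D-3\delta)/(n\nu_1)$.*

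*Proof.* The Freidlin–Wentzell theorem for additive noise and Lipschitz drift [13, Sec. 5.6] shows that $I_x$ is lower semicontinuous and that, for closed $C$,
$$\limsup_{\nu_1\to0}\nu_1\log\pi_x(C)\le-\inf_CI_x.$$
To apply it here, multiply the drift by a radial cutoff outside a large ball. The norm evolves as in the linear channel. Both the control cost and the probability exponent of leaving the ball therefore tend to infinity with its radius.

Fix $x,x'\in\mathcal X$. Every point has a closed neighborhood $C$ with $\inf_CI_x+\inf_CI_{x'}\ge2D(x,x')-\delta$. Cover a large ball by finitely many such sets, and add the exterior of the ball. The Cauchy–Schwarz inequality gives, for small $\nu_1$,
$$\int\sqrt{\mathrm d\pi_x\,\mathrm d\pi_{x'}}\le\sum_C\sqrt{\pi_x(C)\pi_{x'}(C)}\le e^{-(D(x,x')-\delta)/\nu_1}.\tag{14}$$

Fix a word in $\mathcal X^N$. By Hoeffding's inequality, the fraction of words whose summed distance from it is below $N(\bar D-\delta)$ is at most $e^{-NnR_0}$. Here $R_0>0$ does not depend on $\nu_1$. Greedy selection gives at least $e^{NnR_0}$ words with all pairwise summed distances at least $N(\bar D-\delta)$.

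By (14) and the union–Bhattacharyya bound, $P_e\le4^Ne^{-N(\bar D-2\delta)/\nu_1}$. It remains to take $\nu_0\log4\le\delta$. ∎

**Theorem 8.** *Consider the NLS channel (5) with $n\ge3$ and $0<\omega_0^2\ell\le2$. For every sufficiently small $\ell\mathcal P_0>0$, there are $\kappa,R_0>0$ such that, at all sufficiently small noise levels,*
$$E_{\rm NLS}(R)\ge(1+\kappa)\frac{\mathrm{SNR}}2\ge(1+\kappa)E_{\rm lin}(R),\qquad0<R\le R_0.$$

*Proof.* Since $0<\omega\le4$, Lemma 6 gives $\Gamma>0$. Define $\gamma$ by $\gamma(1+\gamma^4)=2\ell\mathcal P_0$. Put $\epsilon=\gamma^2$ and $\mathcal P_1=\mathcal P_0/(1+\epsilon^2)$. Every symbol then has energy $\mathcal P_0$ in the original scale, and $\mathrm{SNR}=(1+\epsilon^2)/(n\nu_1)$. For small $\gamma$,
$$\bar D=\frac{1+\epsilon^2}2+\frac\Gamma4\gamma^6+O(\gamma^7)>\frac{1+\epsilon^2}2.$$
Apply Lemma 7 with $3\delta$ smaller than this excess, and use (1). ∎

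*Remark 1 (Scope of the Two Gains).* The constants in Theorem 8 may depend on $n$ and $\omega$, so the theorem makes no claim about the continuous-time limit. Its proof uses dispersion, since $\Gamma=0$ at $\omega=0$. In Theorem 5, the Hamiltonian varies with $z$, and no bound is placed on its strength or complexity.

## VI. Conclusion

Conservative channels obey Shannon's cone-packing bound, and Hamiltonian channels matched to the code attain its exponent at every positive rate below capacity. The largest gain in the zero-rate exponent over the linear channel is thus a factor of two. Under the conditions of Theorem 8, the discretized NLS channel has a gain strictly greater than one. How close it can come to two remains open.

## Appendix A: Hamiltonian Rearrangements

The following is a form of Katok's Basic Lemma [9], lifted from $X$ to $\mathbb C^n$. We include a proof for completeness.

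**Lemma 9 (Approximate Rearrangement).** *Let $n\ge2$ and $\delta>0$. Let $(S_i)$ and $(S_i')$ be two finite families, each of pairwise disjoint Borel subsets of $X$, with $\mu(S_i)\le\mu(S_i')$. There are a set $\mathcal N$ with $\mu(\mathcal N)<\delta$ and a smooth phase-invariant $H(z,q)$, vanishing near $z=0$ and $z=1$, whose time-one map $\Psi$ satisfies $\Psi(q)\in S_i'$ whenever $\|q\|\ge1$ and $q\in S_i\setminus\mathcal N$.*

*Proof.* Where $q_n\ne0$, put $u_k=q_ke^{-j\arg q_n}$ for $k<n$, and $w=u/\|q\|$. Up to a null set, $w$ identifies $(X,\mu)$ with the open unit ball of $\mathbb C^{n-1}$ under normalized Lebesgue measure.

Let $h(z,w)$ be smooth and compactly supported in this ball. Put $H=\chi(\|q\|)\|q\|^2h(z,w)$, where $\chi$ is smooth, vanishes near $0$ and equals $1$ on $[1/2,\infty)$. The coordinates $(u,\|q\|^2,\arg q_n)$ are canonical. For $\|q\|\ge1$, the flow of $H$ therefore keeps $\|q\|$ fixed and satisfies $\dot w=-j\,\partial h/\partial w^*$. It suffices to work in the ball.

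Take the cubes of a fine coordinate grid that lie in the ball. Up to arbitrarily small measure, the $S_i$ are disjoint unions of cubes, and so are the $S_i'$. After a further small deletion, $S_i$ has no more cubes than $S_i'$. It thus suffices to realize any permutation of the cubes outside a set of arbitrarily small measure.

The cubes are connected through common faces, so every permutation is a product of exchanges of adjacent cubes. Hamiltonian maps preserve measure, so the exceptional measures at most add under composition. We need only treat one exchange.

Two adjacent cubes form a box $\mathcal R\times\mathcal C$, where $\mathcal R$ is a $2\times1$ rectangle in one complex coordinate, say $w_1$. Center $\mathcal R$ at $0$. Choose a smooth norm $|\cdot|_\circ$ on $\mathbb R^2$ whose unit ball lies inside $\mathcal R$ and nearly fills it.

The Hamiltonian $a|w_1|_\circ^2$ is homogeneous of degree two, so all its nonzero orbits have the same period. Choose $a$ to make this period $2$. By central symmetry, the time-one map is $w_1\mapsto-w_1$, which exchanges the two halves of $\mathcal R$.

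Replace this Hamiltonian by $\phi(|w_1|_\circ^2)$, where $\phi$ is smooth, constant near $0$, zero near and beyond $1$, and has slope $a$ on nearly all of $[0,1]$. Multiply by a cutoff supported inside $\mathcal C$ that equals $1$ on an open set nearly filling $\mathcal C$. The resulting flow exchanges the two cubes outside a set of arbitrarily small measure, and it fixes all other cubes.

Finally, run the required exchanges one after another, reparametrizing $z$ so that each Hamiltonian vanishes near the ends of its interval. ∎
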